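# Optimal Small-Loss Bounds for Online Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online regression with the square loss, a class of sequential entropy $\alpha^{-p}$, $0<p<2$, can be learned with regret of order $T^{p/(p+2)}$ over $T$ rounds (Rakhlin and Sridharan '14). In terms of the loss $L^\star$ of the best function in the class, the same work obtained only $\sqrt{L^\star}$, up to logarithms of $T$, and left the faster rate open. We prove that regret $O((L^\star)^{p/(p+2)}+1)$ is achievable whenever the sequential fat-shattering dimension is $O(\alpha^{-p})$. The bound has no logarithmic factors and no dependence on $T$, and the learner knows neither $T$ nor $L^\star$.

For the absolute loss we prove the bound $O(\sqrt{L^\star I}+I)$ for every class, where $I$ is one plus the integral of the sequential fat-shattering dimension. For larger classes some dependence on the horizon is unavoidable, and we find the optimal joint dependence on $L^\star$ and $T$ away from the critical exponents. Our lower bounds hold for every class of the given polynomial growth whose values are bounded away from the ends of the label range.

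## 1 Introduction

Many regret bounds in online learning remain true when the number of rounds is replaced by the loss of the best predictor. Such *small-loss* (or *optimistic*) bounds are known for finitely many experts [CFHHSW97], for linear prediction with smooth losses [CLW96, SST10], and for binary classes of finite Littlestone dimension [FHMM23]. They interpolate between the realizable and the agnostic settings.

For general real-valued classes, both ends of this interpolation have been studied in depth. The worst-case regret is governed by sequential covering numbers and by the sequential fat-shattering dimension [RST15, RS14, BDR21]. The realizable case is treated in [DG22, AHKKV23].

Less is known in between. One difficulty is that a real-valued label can be wrong by an arbitrarily small amount. An adversary can therefore spread a small total loss over arbitrarily many rounds, each of which tests the learner on finer features of the class. This leads to the following question.

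> **For which real-valued classes can the horizon be replaced by the loss of the best function? When it cannot, what is the optimal regret in terms of both?**

We answer these questions for the square loss and the absolute loss, for classes of polynomial growth with a non-critical exponent.

**Organization.** Section 2 states the results and Section 3 outlines the ideas. Section 4 contains the definitions, and Sections 5–8 contain the proofs.

## 2 Main results

Throughout, $\mathcal F\subseteq[0,1]^{\mathcal X}$ is a non-empty class, labels lie in $[0,1]$, and $L^\star$ is the total loss of the best function in $\mathcal F$. We write $\mathrm{sfat}_\alpha$ for the sequential fat-shattering dimension of $\mathcal F$ at scale $\alpha$.

### 2.1 Square Loss

Rakhlin and Sridharan [RS14] studied classes whose sequential entropy grows as $\alpha^{-p}$. For $0<p<2$ they proved a regret bound of order $T^{p/(p+2)}$. They also proved an optimistic bound of order $\sqrt{L^\star}$, up to logarithmic terms in $T$. Since $p/(p+2)<1/2$, the second bound does not recover the first, and they left the faster optimistic rate for future work. Our first result provides it.

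> **Theorem 2.1 (Main Result (i): Square Loss).** Let $0<p<2$ and $K\ge1$, and suppose that $\mathrm{sfat}_\alpha\le K\alpha^{-p}$ for all $\alpha>0$. There is a learner whose square-loss regret on every finite sequence is
> $$O\!\left(K^{2/(p+2)}(L^\star)^{p/(p+2)}+K\right).$$
> The hidden constant depends only on $p$.

A sequential entropy bound $O(\alpha^{-p})$ that is uniform in the depth implies our assumption (see Lemma 8.1).

### 2.2 Absolute Loss

Daskalakis and Golowich [DG22] bounded the absolute loss in the realizable case using the integral of $\mathrm{sfat}_\alpha$. The same integral controls the agnostic case.

> **Theorem 2.2 (Main Result (ii): Absolute Loss).** Suppose that $I=1+\int_0^1\mathrm{sfat}_\alpha\,d\alpha$ is finite. There is a learner whose absolute-loss regret on every finite sequence is
> $$O\!\left(\sqrt{L^\star I}+I\right).$$
> The hidden constant is universal.

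A binary class of Littlestone dimension $d\ge1$ has $I=d+1$. In this case the theorem gives the bound $O(\sqrt{L^\star d}+d)$ of Filmus, Hanneke, Mehalel and Moran [FHMM23], which they showed to be optimal.

### 2.3 Optimal Rates

Let $\mathrm{Reg}(L,T)$ be the optimal regret over sequences of length at most $T$ with $L^\star\le L$.

> **Theorem 2.3 (Main Result (iii): Optimal Rates).** Suppose that $\mathrm{sfat}_\alpha=O(\alpha^{-p})$, and define $\rho$ and $L_0$ by the table below.
>
> 1. There is a learner, which does not know $L^\star$, with regret $O(\rho(L^\star,T)+L_0)$ on all sequences of length at most $T$.
> 2. Suppose also that $\mathrm{sfat}_\alpha=\Theta(\alpha^{-p})$ as $\alpha\to0$, and that the functions in $\mathcal F$ take values in $[1/4,3/4]$. Then $\mathrm{Reg}(L,T)=\Theta(\rho(L,T))$ for all $L_0\le L\le T$.
>
> The hidden constants depend on $\mathcal F$, but not on $L$ or $T$.

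| Loss | Exponent | $\rho(L,T)$ | $L_0$ |
|---|---|---|---|
| square | $0<p<2$ | $L^{p/(p+2)}$ | $1$ |
| square | $p>2$ | $L^{1/2}\,T^{1/2-1/p}$ | $T^{1-2/p}$ |
| absolute | $0<p<1$ | $L^{1/2}$ | $1$ |
| absolute | $1<p<2$ | $L^{1-p/2}\,T^{(p-1)/2}$ | $T^{1-1/p}$ |

The additive term $L_0$ is necessary in general. Consider all functions on $\{1,2,\dots\}$ of the form $f(x)=\frac12\pm\frac14x^{-1/p}$, with an arbitrary sign at each point. This class has $\mathrm{sfat}_\alpha=\lfloor(2\alpha)^{-p}\rfloor$. Present $1,\dots,T$, labeled by a random function of the class. Under the loss $|\hat y-y|^q$, $q\in\{1,2\}$, we have $L^\star=0$, while every learner loses at least $4^{-q}\sum_{x\le T}x^{-q/p}$ in expectation.

Thus growth $\alpha^{-p}$ guarantees a horizon-free bound exactly when $p<q$. The example also explains the absence of a row for the absolute loss with $p>2$: the worst-case rate $T^{1-1/p}$ [RST15, BDR21] already occurs at $L^\star=0$.

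The first row is informative even for $L=T$. The analyses of [RS14, JPR25] lose logarithmic factors when passing between covering numbers and combinatorial dimensions. Block, Dagan and Rakhlin [BDR21] removed such factors for the sequential Rademacher complexity, and left the square loss for future work. Theorem 2.3 removes them for the square loss, in both directions.

**Additional related work.** Gaillard and Gerchinovitz [GG15] gave an explicit chaining algorithm for classes of small sup-norm entropy. Foster, Rakhlin and Sridharan [FRS15] gave general conditions under which data-dependent regret bounds are achievable. Kuzborskij and Cesa-Bianchi [KC20] obtained locally adaptive bounds, including loss-dependent ones, for Lipschitz functions. Mayo [May26] studies optimal small-loss bounds for online linear optimization on $\ell_p$ balls.

## 3 Technical Overview

**A potential defined by random branches.** Consider an adversary who presents an instance and chooses the label $\mu+a$ or $\mu-a$ by a fair coin. Its strategy is a finite binary tree. We charge it $\lambda a^q$ for such a round, and define a potential as the best expected regret, net of charges, along a random branch. No bound is placed on the depth of the tree. We show that a learner guided by this potential does well against *all* adversaries.

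This is a real-valued counterpart of the randomized Littlestone dimension of weighted classes and its learning rule [FHMM23]. It is also a relaxation in the sense of Rakhlin, Shamir and Sridharan [RSS12].

**One horizon for each noise level.** In the binary case, near-optimal trees can be truncated at a depth proportional to the loss [FHMM23]. Here rounds with small $a$ are almost free, so we give each noise level its own horizon. We cut the rounds of amplitude about $a$ into batches of length about $L/a^q$. Each complete batch is paid for by its charges, which leaves one batch per level. For the square loss with $p<2$, the batch at level $a$ is worth $O(a^{(4-2p)/(p+2)}L^{p/(p+2)})$. These values form a convergent geometric series.

**Avoiding logarithms.** To evaluate a batch we use fractional covers, introduced by Alon et al. [ABDMNY21] and extended to real-valued classes in [BDR21]. We bound their size by a variant of the gapped dimension of Jia, Polyanskiy and Rakhlin [JPR25]. Read in reverse, this bound produces shattered trees whose margins are bounded both from below and from above. Those trees give the lower bounds.

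## 4 Background and Basic Definitions

**Online regression.** Fix $q\in\{1,2\}$. In round $t$ the learner receives $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. Its *regret* is $\hat L-L^\star$, where
$$\hat L=\sum_t|\hat y_t-y_t|^q,\qquad L^\star=\inf_{f\in\mathcal F}\sum_t|f(x_t)-y_t|^q .$$
Both losses are convex, so it suffices to consider deterministic learners.

**Trees.** Let $\sigma$ be uniform in $\{\pm1\}^n$. A sequence $h=(h_1,\dots,h_n)$ is *predictable* if each $h_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Equivalently, $h$ labels the internal nodes of a complete binary tree of depth $n$, and $\sigma$ selects a branch. We use the Euclidean inner product and norm on $\mathbb R^n$.

**Sequential fat-shattering dimension.** A predictable sequence $(x_t,s_t)_{t\le n}$ in $\mathcal X\times\mathbb R$ is *$\alpha$-shattered* if for every $\sigma$ some $f\in\mathcal F$ satisfies $\sigma_t(f(x_t)-s_t)\ge\alpha/2$ for all $t$. The largest such $n$ is $\mathrm{sfat}_\alpha$ [RST15]. It is non-increasing in $\alpha$. Under the assumptions of each of our theorems, it is finite for all $\alpha>0$.

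We write $A\lesssim B$ for $A=O(B)$.

## 5 Noise Trees and the Learning Rule

A *noise tree* is a finite full binary tree whose internal nodes are labeled by triples $(x,\mu,a)\in\mathcal X\times[0,1]\times(0,1]$. We call $a$ the *amplitude* of the node. The outgoing edge $\sigma\in\{\pm1\}$ stands for the label $\mu+\sigma a$, which we allow to fall outside $[0,1]$. The *gain* of $f$ on this edge is
$$G(f)=a^q-|f(x)-\mu-\sigma a|^q .$$

A *random branch* starts at the root and follows fair coins until it reaches a leaf. We denote its gains by $G_t$ and its amplitudes by $a_t$. For $i\ge0$ let
$$\mathcal R_i(n)=\sup\ \mathbb E\sup_{f\in\mathcal F}\sum_tG_t(f),$$
where the outer supremum is over noise trees of depth at most $n$ whose amplitudes are at most $2^{-i}$. Note that $0\le\mathcal R_i(n)\le 2^{-qi}n$.

The following theorem holds for every class.

**Theorem 5.1 (A horizon for each noise level).** Let $M\ge1$ be an integer, let $T\in\{1,2,\dots\}\cup\{\infty\}$, and suppose that
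$$S(M,T)=\sum_{i\ge0}\mathcal R_i\big(\min\{T,2^{qi}M\}\big)$$
is finite. There is a learner whose regret is at most $19\,S(M,T)$ after every round $t\le T$ at which $\hat L\le2M$.

### 5.1 The Potential

Fix $\lambda,\tau\ge0$ and let $c(a)=\lambda a^q+\tau$. For a bounded function $z:\mathcal F\to\mathbb R$ define
$$U(z)=\sup\ \mathbb E\Big[\sup_{f\in\mathcal F}\Big(z(f)+\sum_tG_t(f)\Big)-\sum_tc(a_t)\Big],$$
where the outer supremum is over all noise trees. The tree consisting of a single leaf shows that $U(z)\ge\sup z$. We also have $U(z)\le\sup z+U(0)$.

Suppose that $U(0)<\infty$. Then $U$ is finite, convex and monotone, and $U(z+b)=U(z)+b$ for constants $b$. Joining two trees under a new root $(x,\mu,a)$, with gains $G^+$ and $G^-$, shows that
$$U(z+G^+)+U(z+G^-)\le2U(z)+2c(a).\tag{1}$$

**Lemma 5.2 (Learning rule).** If $U(0)<\infty$, then there is a learner whose regret after any number $t$ of rounds is at most $U(0)+2\lambda\hat L+2\tau t$.

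*Proof.* The learner maintains the function $z$, where $z(f)$ is its current regret with respect to $f$. Given an instance $x$, let $\ell_y(f)=|f(x)-y|^q$ and
$$\Delta(\mu,y)=|\mu-y|^q+U(z-\ell_y)-U(z).$$
This is the change in $U(z)$ if the prediction is $\mu$ and the label is $y$. Call $y\in[0,1]$ *bad* for $\mu$ if $\Delta(\mu,y)>2c(|\mu-y|)$. It suffices to find a prediction with no bad label. Indeed, summing over the rounds and using $\sup z\le U(z)$ then proves the lemma.

By monotonicity $\Delta(\mu,\mu)\le0$, so $\mu$ is not bad for itself. We claim that no $\mu$ has bad labels on both sides. Suppose that $y_0<\mu<y_1$ are both bad.

*Case $q=1$.* Let $m=(y_0+y_1)/2$ and $a=(y_1-y_0)/2$. Applying (1) to the node $(x,m,a)$ gives
$$\Delta(\mu,y_0)+\Delta(\mu,y_1)=\Delta(m,y_0)+\Delta(m,y_1)\le2c(a)=c(\mu-y_0)+c(y_1-\mu),$$
a contradiction.

*Case $q=2$.* Let $u(f)=f(x)-\mu$. The function
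$$\varphi(s)=\Delta(\mu,\mu+s)=U(z+2su-u^2)-U(z)$$
is convex on $\mathbb R$. By symmetry we may assume that $a:=y_1-\mu\ge\mu-y_0$. Since $\varphi(0)\le0<\varphi(y_0-\mu)$, convexity gives $\varphi(-a)>0$. Hence $\varphi(a)+\varphi(-a)>2c(a)$, which contradicts (1) for the node $(x,\mu,a)$.

Let $B_+$ be the set of $\mu\in[0,1]$ with a bad label above $\mu$, and let $B_-$ be the set of those with a bad label below $\mu$. These sets are disjoint by the claim, and relatively open by continuity in $\mu$. Moreover, $1\notin B_+$ and $0\notin B_-$. If they covered $[0,1]$, both would be non-empty, contradicting connectedness. The learner predicts any $\mu\notin B_+\cup B_-$. ∎

### 5.2 Cutting a Branch into Batches

**Lemma 5.3.** Suppose that integers $n_i\ge1$ satisfy $\mathcal R_i(n_i)\le n_i\,c(2^{-i-1})$ for all $i\ge0$. Then $U(0)\le\sum_i\mathcal R_i(n_i)$.

*Proof.* Fix a noise tree. A node has *level* $i$ if its amplitude lies in $(2^{-i-1},2^{-i}]$. Let $N_i$ be the number of level-$i$ nodes on the random branch. Group these nodes, in order, into batches of size $n_i$, the last of which may be incomplete. The supremum over $f$ of the total gain is at most the sum of the suprema over the individual batches of all levels.

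Generate the branch by placing an independent coin at every node. Condition on reaching a given node that starts a level-$i$ batch, and on the coins at all nodes of other levels. The batch is then a random branch of a noise tree of depth at most $n_i$, with amplitudes at most $2^{-i}$. Its expected supremum is therefore at most $\mathcal R_i(n_i)$.

There are at most $1+N_i/n_i$ batches of level $i$, and $c$ is non-decreasing. Hence the value of the tree in the definition of $U(0)$ is at most
$$\sum_i\Big[\Big(1+\frac{\mathbb EN_i}{n_i}\Big)\mathcal R_i(n_i)-c(2^{-i-1})\,\mathbb EN_i\Big]\le\sum_i\mathcal R_i(n_i).\qquad∎$$

*Proof of Theorem 5.1.* Let $S=S(M,T)$, $n_i=\min\{T,2^{qi}M\}$, $\lambda=2^qS/M$ and $\tau=S/T$, where $\tau=0$ if $T=\infty$. Then
$$c(2^{-i-1})=\frac{S}{2^{qi}M}+\frac ST\ge\frac S{n_i},$$
so Lemma 5.3 gives $U(0)\le S$. By Lemma 5.2 the regret is at most $S+16S+2S$. ∎

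### 5.3 Adapting to $L^\star$

**Lemma 5.4.** Let $A\ge1$, $0<\beta<1$ and $L_0=A^{1/(1-\beta)}$. Suppose that for every integer $M\ge L_0$, some learner has regret at most $CAM^\beta$ after every round $t\le T$ at which $\hat L\le2M$. Then a single learner has regret $O(A(L^\star)^\beta+L_0)$ on all sequences of length at most $T$. The hidden constant depends only on $C$ and $\beta$.

*Proof.* Run the given learners in phases, with $M=\lceil L_0\rceil,2\lceil L_0\rceil,4\lceil L_0\rceil,\dots$. A phase ends once the loss within it reaches $M$. Each round costs at most $1$, so the loss within a phase never exceeds $2M$.

The last value of $M$ is at most $2L_0+2\hat L$. The total regret is at most the sum of the regrets of the phases, so
$$\hat L-L^\star\le C'A(L_0+\hat L)^\beta\le\tfrac12(L_0+\hat L)+C''L_0,$$
where the second step is Young's inequality. Thus $\hat L\lesssim L^\star+L_0$. Substitute this into the first inequality and use $AL_0^\beta=L_0$. ∎

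## 6 Fractional Covers

For $k\ge1$, let $f_k(x)$ be $f(x)$ rounded to a nearest multiple of $2^{-k}$. A *$k$-gapped tree* for $V\subseteq\mathcal F$ is a predictable sequence $(x_t,u_t^-,u_t^+)$ with two properties:

- $u^+_t-u^-_t\ge2\cdot2^{-k}$ at every node;
- for every $\sigma$, some $f\in V$ has $f_k(x_t)=u_t^{\sigma_t}$ for all $t$.

Let $g_k(V)$ be the largest depth of such a tree, with $g_k(\emptyset)=-1$, and let $g_k=g_k(\mathcal F)$.

Write $\mu_t$ for the midpoint of $u_t^-$ and $u_t^+$, and $\delta_t$ for their distance. The function realizing a branch satisfies
$$\delta_t/4\le\sigma_t(f(x_t)-\mu_t)\le3\delta_t/4.\tag{2}$$
In particular, $g_k\le\mathrm{sfat}_{2^{-k}}$. For $j\ge0$ put
$$r_j=16\cdot2^{-j},\qquad H_j=9\sum_{k=1}^j(j-k+1)(g_k+1).$$

**Proposition 6.1.** Let $(x_t)_{t\le n}$ be predictable and let $j\ge0$. There is a finitely supported distribution $P_j$ over real predictable sequences $e$ such that, for every $\sigma$ and every $f\in\mathcal F$,
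$$P_j\Big[\sum_{t\le n}(f(x_t)-e_t)^2\le r_j^2n\Big]\ge e^{-H_j}.$$

The construction combines experts that guess the updates of the Standard Optimal Algorithm [BPS09], lazy updates [ABDMNY21], and aggregation of predictions across scales as in [DG22].

*Proof.* Let $V_{x,u}=\{f\in V:f_k(x)=u\}$. For non-empty $V$, any two values $u$ with $g_k(V_{x,u})=g_k(V)$ differ by less than $2\cdot2^{-k}$, since otherwise they would yield a deeper tree. Let $\mathsf{SOA}_k(V,x)$ be such a value, or $0$ if there is none or $V$ is empty. For $f\in V$ we then have
$$|\mathsf{SOA}_k(V,x)-f(x)|>3\cdot2^{-k}\ \Longrightarrow\ g_k(V_{x,f_k(x)})<g_k(V).\tag{3}$$

**The construction.** Let $e^0=0$. Stage $k=1,\dots,j$ produces a sequence $\pi^k$. We let $e^k_t$ be the point nearest to $\pi^k_t$ in the interval of radius $6\cdot2^{-k}$ around $e^{k-1}_t$. The output is $e=e^j$.

In stage $k$ let $\theta=8^{-(j-k+1)}$ and $D=g_k+1$, and start with $V=\mathcal F$. The *candidates* for round $t$ are the 14 multiples of $2^{-k}$ nearest to $e_t^{k-1}$. To *guess* round $t$ means to pick a uniformly random candidate $u$ and replace $V$ by $V_{x_t,u}$.

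- If $\theta n\ge D$, divide the rounds into consecutive blocks of length $\lceil\theta n/D\rceil\le2\theta n/D$, the last of which may be shorter. Set $\pi_t^k=\mathsf{SOA}_k(V,x_t)$ in every round. After each block, with probability $\theta$, guess a uniformly random round of that block.
- If $\theta n<D$, then in each round, with probability $\theta$, guess that round and let $\pi^k_t$ be the guessed value. Otherwise set $\pi_t^k=\mathsf{SOA}_k(V,x_t)$.

In both cases there are at most $D/\theta$ opportunities to guess. All random choices can be drawn in advance from a finite set. Given these choices, $e_t$ depends only on $x_1,\dots,x_t$, so $e$ is predictable.

**Few failures.** Fix $\sigma$ and $f$. Round $t$ is *$k$-accurate* if $|e^k_t-f(x_t)|\le3\cdot2^{-k}$. Every round is $0$-accurate. A *$k$-failure* is a round that is $(k-1)$-accurate but not $k$-accurate.

In a $(k-1)$-accurate round, $f_k(x_t)$ is a candidate, and $f(x_t)$ lies in the interval onto which we project. Hence a $k$-failure satisfies $|\pi_t^k-f(x_t)|>3\cdot2^{-k}$.

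Condition on the earlier stages. We define when stage $k$ is *successful*, according to the two cases above.

- In the first case, call a block *heavy* if more than a $\theta$ fraction of its rounds are $k$-failures. The stage is successful if it guesses exactly after the heavy blocks, each time choosing a $k$-failure $t$ and the value $f_k(x_t)$.
- In the second case, the stage is successful if it guesses exactly in the rounds where $\mathsf{SOA}_k$ would cause a $k$-failure, each time choosing $f_k(x_t)$.

As long as the choices follow these rules, $f$ stays in $V$, and by (3) every guess lowers $g_k(V)$. So at most $g_k$ guesses are made. A successful stage therefore has at most $\theta n+g_k\cdot2\theta n/D\le3\theta n$ failures in the first case, and none in the second.

Given the past, the required choice has probability $1-\theta$ if it is not to guess, and at least $\theta^2/14$ if it is a guess. By backward induction over the opportunities, the stage is successful with probability at least
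$$(1-\theta)^{D/\theta}(\theta^2/14)^{g_k}\ge\exp\big(-D(2+\ln14+2(j-k+1)\ln8)\big)\ge e^{-9D(j-k+1)}.$$
Hence all stages are successful with probability at least $e^{-H_j}$.

**The error.** Suppose that all stages are successful. A round that is not $j$-accurate is a $k$-failure for some $k\le j$, and then
$$|e_t-f(x_t)|\le6\cdot2^{-k}+\sum_{l\ge k}6\cdot2^{-l}=18\cdot2^{-k}.$$
The total squared error is thus at most
$$9\cdot4^{-j}n+\sum_{k=1}^j324\cdot4^{-k}\cdot3\cdot8^{-(j-k+1)}n\le252\cdot4^{-j}n\le r_j^2n.\qquad∎$$

Fractional covers are used through the following standard substitute for the union bound.

**Lemma 6.2.** Let $P$ be a finitely supported distribution over real predictable sequences $h$. Let $E(\sigma,f)$ be events of $P$-probability at least $e^{-H}$. For every $\eta>0$,
$$\mathbb E_\sigma\sup_f\ \mathbb E_P\Big[\langle\sigma,h\rangle-\tfrac\eta2\|h\|^2\ \Big|\ E(\sigma,f)\Big]\le H/\eta .$$

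*Proof.* Let $Y=\langle\sigma,h\rangle-\frac\eta2\|h\|^2$. By Jensen's inequality, the conditional expectation is at most $(H+\ln\mathbb E_Pe^{\eta Y})/\eta$, which does not depend on $f$. Since $h$ is predictable and $\cosh s\le e^{s^2/2}$, we have $\mathbb E_\sigma e^{\eta Y}\le1$ for each $h$. A second application of Jensen's inequality finishes the proof. ∎

## 7 Upper Bounds

### 7.1 A Single Noise Level

Define
$$J_m(n)=\sum_{j>m}2^{-j}\min\big\{n,\sqrt{nH_j}\big\}.$$
The next proposition carries out the chaining arguments of [RST15, RS14] with the covers of Section 6.

**Proposition 7.1.** The following bounds hold with universal constants.

1. If $q=1$, then $\mathcal R_i(n)\lesssim J_i(n)$.
2. If $q=2$, then $\mathcal R_i(n)\lesssim2^{-i}J_0(n)$.
3. If $q=2$, then $\mathcal R_i(n)\lesssim4^{-i}H_m+4^{-m}n+2^{-i}J_m(n)$ for every $m\ge0$.

*Proof.* Fix a tree as in the definition of $\mathcal R_i(n)$, and let $a=2^{-i}$. For $q=1$, let $\psi_t(s)$ be $s-\mu_t$ clipped to $[-a_t,a_t]$. For $q=2$, let $\psi_t(s)=(a_t/a)(s-\mu_t)$. Complete the tree to depth $n$, using arbitrary instances and $\psi_t=0$ at the new nodes.

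The maps $\psi_t$ are predictable and 1-Lipschitz. With $v_t=\psi_t(f(x_t))$ we have
$$\sum_tG_t(f)\le\langle\sigma,v\rangle\quad(q=1),\qquad\qquad\sum_tG_t(f)\le2a\langle\sigma,v\rangle-\|v\|^2\quad(q=2).\tag{4}$$

Draw $e$ from $P_j$, independently for different $j$, and put $w^j_t=\psi_t(e_t)$. The event $E_j=\{\|v-w^j\|\le r_j\sqrt n\}$ has probability at least $e^{-H_j}$. Let $\bar w^j=\mathbb E[w^j\mid E_j]$. This vector depends on $\sigma$ and $f$, and it satisfies $\|v-\bar w^j\|\le r_j\sqrt n$.

Apply Lemma 6.2 to $h=w^j-w^{j-1}$ and the event $E_j\cap E_{j-1}$, on which $\|h\|\le3r_j\sqrt n$. This gives
$$\mathbb E\sup_f\langle\sigma,\bar w^j-\bar w^{j-1}\rangle\le\inf_{\eta>0}\Big(\frac{2H_j}\eta+\frac{9\eta r_j^2n}2\Big)=6r_j\sqrt{nH_j}.$$
Let $m'$ be the least integer $m'\ge m$ with $H_{m'+1}>n$. Sum the last display over $m<j\le m'$, and add the bound $\langle\sigma,v-\bar w^{m'}\rangle\le r_{m'}n$. We obtain
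$$\mathbb E\sup_f\langle\sigma,v-\bar w^m\rangle\lesssim J_m(n).\tag{5}$$

If $|v_t|\le r_m$ always holds, then the same argument works with $w^m=0$. This is the case for $q=1$ with $m=i$, and for $q=2$ with $m=0$. Together with (4), this proves items 1 and 2.

For item 3, note that $\frac12\|w^m\|^2\le\|v\|^2+r_m^2n$ on $E_m$. Therefore
$$2a\langle\sigma,v\rangle-\|v\|^2\le2a\langle\sigma,v-\bar w^m\rangle+2a\,\mathbb E\Big[\langle\sigma,w^m\rangle-\tfrac1{4a}\|w^m\|^2\ \Big|\ E_m\Big]+r_m^2n.$$
Take the supremum over $f$ and the expectation over $\sigma$. The first term is bounded by (5). The second is at most $4a^2H_m$, by Lemma 6.2 with $\eta=1/(2a)$. ∎

### 7.2 Summing over the Levels

Suppose that $\mathrm{sfat}_\alpha\le K\alpha^{-p}$ with $K\ge1$. Then $H_j\lesssim K2^{jp}$, with a constant depending on $p$. Summing geometric series gives
$$J_m(n)\lesssim\sqrt{Kn}\,2^{-m(1-p/2)}\quad(p<2),\qquad\qquad J_0(n)\lesssim K^{1/p}n^{1-1/p}\quad(p>2).\tag{6}$$

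*Proof of Theorem 2.1.* Let $a=2^{-i}$. We claim that
$$\mathcal R_i(n)\lesssim(a^2K)^{2/(p+2)}\,n^{p/(p+2)}.$$
If $a^2K\ge n$, this follows from $\mathcal R_i(n)\le n$. Otherwise, choose $m$ so that $\delta=2^{-m}$ is within a factor of $2$ of $(a^2K/n)^{1/(p+2)}$. By Proposition 7.1(3) and (6),
$$\mathcal R_i(n)\lesssim a^2K\delta^{-p}+n\delta^2+a\sqrt{Kn}\,\delta^{1-p/2}.$$
The first two terms have the claimed order, and the third is their geometric mean.

Taking $n=M/a^2$ and using $p<2$, we get
$$S(M,\infty)\lesssim K^{2/(p+2)}M^{p/(p+2)}\sum_{i\ge0}2^{-i(4-2p)/(p+2)}\lesssim K^{2/(p+2)}M^{p/(p+2)}.$$
Apply Theorem 5.1 and Lemma 5.4 with $A=K^{2/(p+2)}$ and $\beta=p/(p+2)$, for which $L_0=K$. ∎

*Proof of Theorem 2.2.* Let $h_i=\sum_{j>i}2^{-(j-i)/2}\,2^{-j}H_j$, and note that $2^ih_i\ge1$. By Proposition 7.1(1) and the Cauchy–Schwarz inequality,
$$\mathcal R_i(n)\le C\sqrt{n2^{-i}h_i}$$
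for a universal constant $C\ge1$. Moreover,
$$\sum_ih_i\lesssim\sum_j2^{-j}H_j=36\sum_{k\ge1}2^{-k}(g_k+1)\lesssim I.$$

Given $M\ge I$, take $\tau=0$, $\lambda=\sqrt{I/M}\le1$ and $n_i=\lceil4C^22^ih_i/\lambda^2\rceil$. Then $\mathcal R_i(n_i)\le n_i\lambda2^{-i-1}$, and also $\mathcal R_i(n_i)\lesssim h_i/\lambda$. Lemma 5.3 gives $U(0)\lesssim I/\lambda$.

By Lemma 5.2, the regret is $O(\sqrt{IM})$ as long as $\hat L\le2M$. Apply Lemma 5.4 with $A=\sqrt I$ and $\beta=1/2$. ∎

*Proof of Theorem 2.3(1).* The first and third rows follow from Theorems 2.1 and 2.2. For the second row, Proposition 7.1(2) and (6) give
$$S(M,T)\lesssim\sum_{i\ge0}2^{-i}\min\{T,4^iM\}^{1-1/p}\lesssim M^{1/2}T^{1/2-1/p}.$$
Here we used that, for $p>2$, the terms decay geometrically on both sides of $4^i=T/M$.

For the fourth row, Proposition 7.1(1) and (6) give
$$S(M,T)\lesssim\sum_{i\ge0}2^{-i(1-p/2)}\min\{T,2^iM\}^{1/2}\lesssim M^{1-p/2}T^{(p-1)/2}.$$
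Here, for $1<p<2$, the terms decay geometrically on both sides of $2^i=T/M$.

In both cases the claim follows from Theorem 5.1 and Lemma 5.4, since $A^{1/(1-\beta)}$ equals the value of $L_0$ in the table. ∎

## 8 Lower Bounds

In this section we prove Theorem 2.3(2). The upper bound follows from part 1, because $\rho(L,T)\ge L_0$ whenever $L\ge L_0$. We work under the assumptions of part 2, and fix $K\ge1$ with $\mathrm{sfat}_\alpha\le K\alpha^{-p}$.

### 8.1 Trees with Two-Sided Margins

Shattering bounds the margins only from below. This is not enough for our purposes, since a function that overshoots the labels has a large loss. We first show that small covers force a small fat-shattering dimension.

**Lemma 8.1.** For every $j\ge0$ we have $\mathrm{sfat}_{4r_j}\le8H_j$.

*Proof.* Let $\alpha=4r_j$, and let $(x_t,s_t)_{t\le n}$ be $\alpha$-shattered. Let $\psi_t(s)$ be $s-s_t$ clipped to $[-\alpha/2,\alpha/2]$. The function $f$ realizing the branch $\sigma$ has $\psi_t(f(x_t))=\sigma_t\alpha/2$.

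Draw $e$ from $P_j$ and put $w_t=\psi_t(e_t)$, so that $\|w\|^2\le n\alpha^2/4$. On the event of Proposition 6.1 for this $f$,
$$\langle\sigma,w\rangle\ge n\alpha/2-r_jn=n\alpha/4.$$
Lemma 6.2 with $\eta=1/\alpha$ now gives $n\alpha/8\le\alpha H_j$. ∎

The same proof applies to the uniform distribution on an ordinary sequential $\ell_2$-cover. This justifies the remark following Theorem 2.1.

**Lemma 8.2.** There are constants $0<c_0\le1\le C_0$ with the following property. For every $N\ge1$ there is a predictable sequence $(x_t,\mu_t)_{t\le N}$, with $\mu_t\in[1/4,3/4]$, such that for every $\sigma$ some $f\in\mathcal F$ satisfies
$$c_0N^{-1/p}\le\sigma_t(f(x_t)-\mu_t)\le C_0N^{-1/p}\qquad\text{for all }t.$$

*Proof.* By Lemma 8.1 there is $c_1>0$ with $H_j\ge c_12^{jp}$ for all large $j$. The terms of $H_j$ with $k\le j-s$ sum to at most
$$18K2^{jp}\sum_{l\ge s}(l+1)2^{-lp},$$
which is at most $c_12^{jp}/2$ for a large enough constant $s$. Hence there is $c_2>0$ such that, for all large $j$, one of the remaining $s$ indices satisfies $g_k\ge c_22^{jp}$. Consequently, for every $N$ there is a $k$-gapped tree of depth $2N$ with $2^{-k}\gtrsim N^{-1/p}$.

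Color a node of this tree red if its gap $\delta$ exceeds $2(K/N)^{1/p}$, and blue otherwise. Let $r$ and $b$ be the largest depths of complete red and blue subtrees. Subtrees may skip nodes, but must respect left and right descendants.

As in [ALMM19], $r+b$ is at least the depth of the tree. To see this by induction, suppose that the root is red, and let $r_\pm,b_\pm$ be the values for its two children. Then $r\ge1+\min\{r_-,r_+\}$ and $b\ge\max\{b_-,b_+\}$. The case of a blue root is symmetric.

By (2), a red subtree is $(K/N)^{1/p}$-shattered, so $r\le N$. Thus there is a blue subtree of depth $N$, and (2) shows that it has the required margins. Each midpoint lies between two values of functions in $\mathcal F$, and hence in $[1/4,3/4]$. ∎

### 8.2 The Adversary

*Proof of the lower bound in Theorem 2.3(2).* We use the repetition argument of [BPS09]. Take the tree of Lemma 8.2 and write $\gamma=N^{-1/p}$. Fix integers $N'\le N$ and $n\ge1$, and an amplitude $a\le1/4$.

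The adversary descends $N'$ levels of the tree. At a node $(x,\mu)$ it presents $x$ for $n$ rounds, with labels $\mu\pm a$ chosen by independent fair signs. It then follows the sign of the sum $Z$ of these signs, with ties resolved as $+1$. The sequence has length $N'n$, and every learner loses at least $a^q$ per round in expectation. By Khintchine's inequality, $\mathbb E|Z|\ge\sqrt{n/2}$.

Let $f$ realize the resulting branch. At each visited node, $u=|f(x)-\mu|$ lies in $[c_0\gamma,C_0\gamma]$.

**Square loss.** Let $B=C_0^2/c_0$, and suppose that $a\ge B\gamma\sqrt n$. The loss of $f$ at a node is $na^2-2au|Z|+nu^2$. Since $u\le a$, this is always at most $4na^2$. Its expectation is at most
$$na^2-\sqrt2\,c_0a\gamma\sqrt n+C_0^2n\gamma^2\le na^2-(\sqrt2-1)\,c_0a\gamma\sqrt n.$$
Thus $L^\star\le4N'na^2$ always, and the expected regret is $\Omega(N'a\gamma\sqrt n)$.

- For $p<2$, take $a=1/4$, $N'=N=\lfloor L^{p/(p+2)}\rfloor$ and $n=\lfloor N^{2/p}/(4B)^2\rfloor$. The length and $L^\star$ are both at most $L$. For large $L$ the regret is $\Omega(N)=\Omega(L^{p/(p+2)})$.
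- For $p>2$, take $a=\frac14\sqrt{L/T}$, $n=1$, $N'=T$ and $N=\lceil(4B)^pT\rceil$. The condition $a\ge B\gamma$ follows from $L\ge T^{1-2/p}$. We have $L^\star\le L$, and the regret is $\Omega(L^{1/2}T^{1/2-1/p})$.

**Absolute loss.** Take $N=\lceil(C_0/a)^p\rceil$, so that $C_0\gamma\le a$ and $\gamma=\Theta(a)$. The loss of $f$ at a node is $na-u|Z|$. Thus $L^\star\le N'na$ always, and the expected regret is $\Omega(N'a\sqrt n)$.

- For $p<1$, take $a=1/4$, $N'=N$ and $n=\lfloor L/N\rfloor$. The length and $L^\star$ are both at most $L$. For large $L$ the regret is $\Omega(\sqrt L)$.
- For $1<p<2$, take $a=L/(4T)$, $N'=\min\{N,T\}$ and $n=\max\{1,\lfloor T/N\rfloor\}$. The length is at most $T$, and $L^\star\le L$. Since $L\ge T^{1-1/p}$, we have $N=O(T)$, and so $N'\sqrt n=\Omega(\sqrt{NT})$. The regret is $\Omega(a^{1-p/2}\sqrt T)=\Omega(L^{1-p/2}T^{(p-1)/2})$.

It remains to treat bounded $L$ in the two cases where we assumed it to be large. Choose two functions of $\mathcal F$ that differ at some instance. A single round on that instance, labeled by one of the two at random, forces regret $\Omega(1)$ with $L^\star=0$. ∎

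## 9 Open Questions

**Critical exponents.** Theorem 2.3 omits $p=2$ for both losses, and $p=1$ for the absolute loss. What are the exact logarithmic factors in these cases?

**Individual classes.** Theorem 5.1 lets the adversary use a different function at each noise level. This loses only a constant factor in the cases of Theorem 2.3. Is there a combinatorial parameter that determines, for an arbitrary class, whether a horizon-free bound exists?

**Efficient algorithms.** Our learner evaluates a supremum over all noise trees. Can the rate of Theorem 2.1 be attained with polynomially many calls to a regression oracle for natural families of classes?
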